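# Online Conformal Prediction: Optimal Tracking of Nested Quantiles via Betting and Anchoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction at $K$ coverage levels requires ordered thresholds that follow the moving quantiles of the scores. Let $V$ be the $\ell_1$ path length of these quantiles over $T$ rounds. Ochoa Rivera and Tewari (2026) bound the average squared Euclidean tracking error by $O(K\sqrt{(1+V)/T})$, using a step size tuned to $V$. We improve this in two ways. Under the same assumption, a method with no tuning attains $O(K^{1/3}(V/T)^{2/3}+K\log T/T)$, which is minimax optimal up to a constant factor. If the score density is also bounded above and the levels are equally spaced, a second method controls the *worst* level. Its average squared error is $(V/(KT))^{2/3}K^{o(1)}$, up to logarithms and a start-up term. This can be smaller by a factor $K^{2/3-o(1)}$ than what separately run trackers can achieve. The second method also has a guarantee at every round, and there we prove that its subpolynomial factor in $K$ is necessary.

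## 1 Introduction

Conformal prediction turns a non-conformity score into a prediction set by thresholding it at an estimated quantile (Vovk, Gammerman and Shafer, 2005). On a drifting data stream the quantile moves, so the threshold must be updated online. When several coverage levels are reported together, the thresholds must also stay ordered, so that the sets are nested.

Ochoa Rivera and Tewari (2026) enforce the order with exponentiated gradient (EG) and projected gradient (PG) updates. Their main theorems bound the distance between the thresholds and the true quantiles through dynamic regret. Their experiments also suggest that sharing information between levels improves accuracy, although their bounds show no such gain.

This leaves two questions. What is the best possible tracking rate? How much can the levels gain from each other? This paper answers the first up to a constant, and the second up to logarithmic and $K^{o(1)}$ factors.

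**Contributions.**

- We replace the square-root rate by the minimax rate, with exponent $2/3$ and no logarithm in the drift term. The bound holds with high probability at all horizons. The method knows neither the drift nor the density bound (Theorem 4.1).
- We give a joint method whose worst level is almost as accurate as the minimax rate for an average level (Theorem 4.2).
- We prove lower bounds (Theorem 4.3). Separately run trackers cannot match the joint method. For densities in $[p,L]$ and slow drift, controlling the worst level at a given round costs a factor $\exp\{(1+o(1))\sqrt{\tfrac23\log(L/p)\log K}\}$, and the constant in the exponent is sharp.

## 2 Related Work

Online threshold updates originate with Gibbs and Candès (2021) and the quantile tracker of Angelopoulos et al. (2023). Gibbs and Candès (2024) and Bhatnagar et al. (2023) convert pinball regret into quantile error at one level. Ochoa Rivera and Tewari (2026), the closest work, carry this argument over to nested thresholds. Ding et al. (2025) and Liu et al. (2026b) obtain nested sets with long-run coverage on adversarial streams. That is a different criterion, and it can conflict with conditional accuracy (Gui et al., 2026).

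The exponent $2/3$ is known, up to logarithms, for forecasting means of bounded variation and for exp-concave losses (Baby and Wang, 2019, 2021). The pinball loss lacks the curvature those results use.

Han et al. (2024) and Liang et al. (2026) control conditional coverage at one level under drift, the latter at the minimax rate up to logarithms. They need no density bounds, but they assume independent scores and measure drift in Kolmogorov–Smirnov distance. Under a density lower bound $p$, the path length of each quantile is at most $1/p$ times the Kolmogorov–Smirnov variation. That variation can be linear in $T$ while the target quantiles never move. We allow dependent scores and charge only for movement of the target quantiles.

Several of our tools are borrowed. The first method is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005). It mixes over learning rates as in Koolen and van Erven (2015), and over switching sequences in the spirit of Herbster and Warmuth (1998). Its analysis uses a second-order route to fast rates (Koolen et al., 2016) and adaptive partitions in the style of Birman and Solomjak (1967). Liu et al. (2026a) use betting for long-run coverage. The second method selects windows by the rule of Lepski (1990), as Mazzetto and Upfal (2023) and Han et al. (2024) do in related forms. The blocking argument for lower bounds is standard (Besbes et al., 2015).

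## 3 Setting

Let $s_t=s_t(X_t,Y_t)\in[0,B]$ be scores adapted to a filtration $(\mathcal F_t)$, and put $F_t(y)=\mathbb P(s_t\le y\mid\mathcal F_{t-1})$. We use two assumptions.

- **(A)** Each $F_t$ has a density that is at least $p>0$ on $[0,B]$.
- **(B)** Each of these densities is at most $L$, where $L>p$.

Ochoa Rivera and Tewari assume (A) in their theorems and add (B) to deduce coverage. Note that $pB\le1$.

Fix $0<\alpha_1<\dots<\alpha_K<1$ and write $\tau_i=1-\alpha_i$. Before seeing $s_t$, a method outputs $\bar q_t=(q_{t,1},\dots,q_{t,K})$ and the sets $\{y:s_t(X_t,y)\le q_{t,i}\}$. The sets are nested if $\bar q_t$ lies in
$$\mathcal Q=\{\bar q:B\ge q_1\ge\dots\ge q_K\ge0\}.$$

The targets are $q^*_{t,i}=F_t^{-1}(\tau_i)$. Their normalized gaps are $w^*_{t,i}=(q^*_{t,i}-q^*_{t,i+1})/B$, with $q^*_{t,0}=B$ and $q^*_{t,K+1}=0$. Define the path lengths
$$V_{T,i}=\sum_{t<T}|q^*_{t+1,i}-q^*_{t,i}|,\qquad V^q_T=\sum_{i=1}^KV_{T,i},\qquad V^w_T=\sum_{t<T}\|w^*_{t+1}-w^*_t\|_1 .$$
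They satisfy $V_{T,i}\le BV^w_T$.

With the best step size, Theorems 4.1 and 4.2 of Ochoa Rivera and Tewari bound $\frac1T\sum_t\mathbb E\|\bar q_t-\bar q^*_t\|_2^2$ by constant multiples of
$$\frac{BK}{p}\sqrt{\frac{(1+\log(1/\mu))(1+V^w_T)}{T}}\quad\text{(EG)},\qquad\frac{BK}{p}\sqrt{\frac{1+V^q_T}{T}}\quad\text{(PG)},\tag{1}$$
where $\mu<1/(K+1)$ is a floor on the gaps.

Below, $C$ and $c$ denote positive universal constants unless stated otherwise.

## 4 Methods

### 4.1 Betting on Brackets

A regret analysis would compare the thresholds with a piecewise constant approximation of the true path. Under (A) alone this loses too much, since an approximation error $\epsilon$ can cost order $\epsilon$ in pinball loss, rather than $\epsilon^2$. We compare with *brackets* around the path instead. A bettor holds a sequence of brackets, and bets against our threshold only when it falls outside the current one.

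A bettor $\omega=(\eta,I_1,I_2,\dots)$ is drawn from the following prior $\pi$. The rate is $\eta=2^{-m}/B$ with probability $2^{-m}$, for $m\ge1$. Time is cut into consecutive segments $r=1,2,\dots$. Segment $r$ has a scale $\ell_r$ and a centre $c_r$. It lasts $4^{\ell_r}$ rounds, during which
$$I_t=[c_r-u_r,\ c_r+2u_r]\cap[0,B],\qquad u_r=2^{-\ell_r}/\eta .$$

Start from $\ell_1=c_1=0$. For $r\ge2$, independently draw an integer $\xi_r\ge0$ with probability $2^{-\xi_r-1}$, and $\zeta_r\in\mathbb Z$ with probability proportional to $(1+|\zeta_r|)^{-2}$. Set $\ell_r=(\ell_{r-1}+1-\xi_r)_+$. Let $c_r$ be the point of $u_r\mathbb Z\cap[0,B]$ nearest to $u_r(\lfloor c_{r-1}/u_r\rfloor+\zeta_r)$.

Write $\psi_t(q)=q-\Pi_{I_t}(q)$, where $\Pi$ denotes Euclidean projection. At each level $i$, every bettor starts with wealth $W_{0,i}=1$. In round $t$, let $\tilde q_{t,i}$ be the smallest root in $[0,B]$ of
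$$\Phi_{t,i}(q)=\int\eta\,W_{t-1,i}\,\psi_t(q)\,d\pi .$$
A root exists because $\Phi_{t,i}$ is continuous and $\Phi_{t,i}(0)\le0\le\Phi_{t,i}(B)$. The output and the update are
$$\bar q_t=\Pi_{\mathcal Q}(\tilde q_t),\qquad W_{t,i}=W_{t-1,i}\Big(1+\eta\,\psi_t(\tilde q_{t,i})\big(\alpha_i-\mathbf 1\{s_t>\tilde q_{t,i}\}\big)\Big).\tag{2}$$

The method uses only $B$ and the levels. Round $t$ takes a number of arithmetic operations polynomial in $t$ and $K$, by forward recursion. Indeed, for each rate the prior is a Markov chain with polynomially many states reachable by time $t$. Rates $\eta\le1/(2B\sqrt t)$ have produced only the bracket $[0,B]$ so far, and contribute nothing to $\Phi_{t,i}$.

**Theorem 4.1.** *Assume (A), and let $\delta\in(0,1)$. With probability at least $1-\delta$, the thresholds (2) satisfy, for all $T\ge1$,*
$$\frac1T\sum_{t=1}^T\|\bar q_t-\bar q^*_t\|_2^2\le\frac C{p^2}\left[\sum_{i=1}^K\Big(\frac{pV_{T,i}}T\Big)^{2/3}+\frac{K\log(2T/\delta)}T\right].$$
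*The inequality also holds with $\delta=1$ after taking expectations of both sides. Moreover,*
$$\sum_{i=1}^K\Big(\frac{pV_{T,i}}T\Big)^{2/3}\le K^{1/3}\Big(\frac{pV^q_T}T\Big)^{2/3}\le K\Big(\frac{pBV^w_T}T\Big)^{2/3}.$$

For bounded path length, the rate $T^{-1/2}$ in (1) becomes $T^{-2/3}$. For stationary quantiles it becomes $\log T/T$. The factor $K$ in front of the $V^q_T$ term becomes $K^{1/3}$, and no floor on the gaps is needed.

### 4.2 Anchoring Across Levels

Now assume (A) and (B), and let $\alpha_i=i/(K+1)$, as in both experiments of Ochoa Rivera and Tewari.

From $n$ scores, the coverage of one threshold can be estimated with error about $n^{-1/2}$. The mass between two thresholds whose levels differ by $h$ can be estimated with error about $(h/n)^{1/2}$. A level can therefore be located relative to its neighbours from a short window. Most neighbours are good anchors, because they cannot all move quickly within an $\ell_1$ drift budget. We repeat this step over shrinking neighbourhoods.

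Put $\kappa=L/p$, and let $J\ge1$ be the least integer with $\kappa^{3J(J+1)/2}\ge K$. Fix $\delta\in(0,1)$ and define
$$k_j=\big\lceil K\kappa^{-3j(j-1)/2}\big\rceil,\qquad\Gamma=J\kappa^{J+1},\qquad\Lambda_t=\kappa\log(4\kappa^2t^5/\delta).$$
Thus $K=k_1\ge\dots\ge k_{J+1}=1$. For fixed $\kappa$, as $K\to\infty$,
$$\Gamma=\exp\Big\{(1+o(1))\sqrt{\tfrac23\log\kappa\,\log K}\Big\}=K^{o(1)}.$$

In round $t$, let $\hat F_n$ be the empirical distribution function of the last $n$ scores. Set $\hat F_n^{-1}(z)=\inf\{y\in[0,B]:\hat F_n(y)\ge z\}$, with $\inf\emptyset=B$. For each $\epsilon$ in $\mathcal E=\{\kappa^{-J}2^{-m}:m=0,1,\dots\}$, put
$$\epsilon_j=\kappa^j\epsilon,\qquad n_j=\Big\lceil32\Lambda_t\max\{k_j/K,\epsilon_j\}/\epsilon_j^2\Big\rceil,\qquad j=1,\dots,J.$$
Call $\epsilon$ *available* if all $n_j<t$. Every larger element of $\mathcal E$ is then available too.

Let $A_{j,i}\subseteq[K]$ be a fixed set of $k_j$ consecutive indices containing $i$. For available $\epsilon$, compute $q^{(1)}_i=\hat F_{n_1}^{-1}(\tau_i)$ and
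$$q^{(j)}_i=\frac1{k_j}\sum_{a\in A_{j,i}}\hat F_{n_j}^{-1}\Big(\hat F_{n_j}\big(q^{(j-1)}_a\big)+\tau_i-\tau_a\Big),\qquad j=2,\dots,J.\tag{3}$$
Write $\hat q(\epsilon)=q^{(J)}$. Select the smallest available $\epsilon$ such that
$$\|\hat q(\epsilon)-\hat q(\epsilon')\|_\infty\le10\Gamma\epsilon'/p\quad\text{for all }\epsilon'\in\mathcal E\text{ with }\epsilon'>\epsilon.\tag{4}$$
Output $\hat q(\epsilon)$ sorted in decreasing order. If no $\epsilon$ is available, output any point of $\mathcal Q$.

The guarantee depends on the recent drift per level, which the method does not know:
$$v_t=\max_{1\le n<t}\frac1{Kn}\sum_{t'=t-n}^{t-1}\|\bar q^*_{t'+1}-\bar q^*_{t'}\|_1,\qquad v_1=0 .$$

**Theorem 4.2.** *Assume (A), (B) and $\alpha_i=i/(K+1)$. With probability at least $1-\delta$, the method (3)–(4) satisfies, for all $t$ and $T$,*
$$\|\bar q_t-\bar q^*_t\|_\infty\le\frac{C\Gamma}p\left[(\Lambda_tpv_t)^{1/3}+\sqrt{\Lambda_t/t}\right],\tag{5}$$
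$$\frac1T\sum_{t=1}^T\|\bar q_t-\bar q^*_t\|_\infty^2\le\frac{C\Gamma^2}{p^2}\left[\Big(\frac{\Lambda_TpV^q_T}{KT}\Big)^{2/3}+\frac{\Lambda_T\log(2T)}T\right].\tag{6}$$

Multiplying (5) by $L$ bounds the conditional coverage error $|F_t(q_{t,i})-\tau_i|$ at every level and every round. Up to $\Gamma^2$ and logarithms, (6) is the $V^q_T$ bound of Theorem 4.1 divided by $K$.

For strictly ordered thresholds, either method can report $(1-1/t)q_{t,i}+B\tau_i/t$. This moves each threshold by at most $1/(pt)$ and changes only the constants.

### 4.3 Optimality

Call a method *decoupled* if each $q_{t,i}$ depends only on an independent random seed and on its own past indicators $\mathbf 1\{s_{t'}>q_{t',i}\}$. Independent quantile trackers with any step-size schedules are decoupled.

In the next theorem, methods may be randomized, may know all parameters, and need not be nested. All the hard sequences have independent scores.

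**Theorem 4.3.** *Let $B=1$, $\alpha_i=i/(K+1)$, $T\ge1$ and $v\in(0,1]$.*

*(a) For every method there is a sequence with densities in $[\frac12,\frac32]$, $V^w_T\le Tv$ and $V^q_T\le KTv$, on which*
$$\frac1T\sum_{t=1}^T\mathbb E\|\bar q_t-\bar q^*_t\|_2^2\ge cK\Big(v^{2/3}+\frac{\log(2T)}T\Big).$$
*If $p\le\frac12$ and $v\le p^2(K+1)^{-3}$, there is also a sequence satisfying (A) and the same budgets on which this error is at least $cKp^{-4/3}v^{2/3}$.*

*(b) For every decoupled method there is a sequence with densities in $[\frac12,\frac32]$ and $V^q_T\le KTv$, on which*
$$\frac1T\sum_{t=1}^T\mathbb E\|\bar q_t-\bar q^*_t\|_\infty^2\ge c\min\{(Kv)^{2/3},v^{1/2}\}.$$
*The same bound holds for every method if the densities are only required to be at least $\frac12$.*

*(c) Let $p<1<L$ and $v\le(K\kappa^J)^{-3}$. For every method and every round $t$, there is a sequence satisfying (A), (B) and $v_t\le v$ on which, with probability at least $\frac14$,*
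$$\|\bar q_t-\bar q^*_t\|_\infty\ge c_{p,L}\,\Gamma J^{-4/3}v^{1/3}.$$
*Here $c_{p,L}>0$ depends only on $p$ and $L$.*

By (a) and rescaling, Theorem 4.1 is optimal jointly in $K$, $T$ and either path length, for each fixed $pB\le\frac12$. For slow drift, its drift term is also optimal in $p$.

To interpret (b) and (c), take $[p,L]=[\frac12,\frac32]$, $v=K^{-4}$ and $t=T=K^3$. Then (6) is $K^{-8/3+o(1)}$, while every decoupled method has worst-case error at least $cK^{-2}$. Without (B), no method can obtain this gain. Finally, (5) and (c) match up to a polylogarithmic factor in $K$. The minimax worst-level error at round $t$ is therefore
$$v^{1/3}\exp\Big\{(1+o(1))\sqrt{\tfrac23\log\kappa\,\log K}\Big\}.$$

## 5 Discussion

The value of sharing information depends on the loss. For Euclidean error, separate updates followed by a projection are already minimax optimal. For the worst level, joint estimation gains a polynomial factor in $K$ over decoupled methods, provided the density is bounded above. This gives a precise form to the efficiency hypothesis of Ochoa Rivera and Tewari.

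Some questions remain open. We prove that $\Gamma$ is needed, up to logarithms, in the per-round bound (5). We do not know whether it is needed in the average (6). The anchoring method requires equally spaced levels and known bounds $p$ and $L$. Our results concern tracking and conditional coverage, and we make no claim about long-run coverage on adversarial streams. The constants have not been optimized, and the methods have not been tested empirically.

## A Proofs

We use $\mathrm{KL}\le\chi^2$ and four standard facts.

- **Ville's inequality.** A nonnegative supermartingale with initial value at most $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
- **Freedman (1975).** Let $S$ be a sum of martingale differences bounded by $1$ in absolute value, whose conditional variances sum to at most $\sigma^2$. Then $\mathbb P(|S|>\sqrt{2\sigma^2\lambda}+2\lambda/3)\le2e^{-\lambda}$.
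- **Two-point bound (Le Cam and Pinsker).** Suppose two laws of the data have $\mathrm{KL}\le\frac12$, and their targets are $\Delta$ apart in a seminorm. Averaged over the two laws, any estimator has error at least $\Delta/2$ with probability at least $\frac14$.
- **Van Trees inequality (Gill and Levit, 1995).** Take the prior $2\cos^2(\pi\theta)$ on $[-\frac12,\frac12]$, and $n$ i.i.d. observations from a smooth family with Fisher information at most $\mathcal I$. The Bayes squared error for $\theta$ is at least $1/(n\mathcal I+4\pi^2)$.

**Lemma A.1.** *Fix a rate $\eta$ in the support of $\pi$, and a path $z_1,\dots,z_T\in[0,B]$ with variation $V$. There are brackets $I_t\ni z_t$ such that*
$$\eta^2\sum_{t\le T}|I_t|^2+\log\frac1{\pi(I_1,\dots,I_T\mid\eta)}\le CH,\qquad H=(T\eta^2V^2)^{1/3}+\log(2T).$$

*Proof.* **Step 1: Construction.** Extend the path by $z_t=z_T$ for $t>T$. Let $t_r$ denote the first round of segment $r$, and set $\ell_1=0$. For $r\ge2$, let $\ell_r$ be the largest $\ell\le\ell_{r-1}+1$ such that the variation of $z$ on $\{t_r,\dots,t_r+4^\ell-1\}$ is at most $2^{-\ell}/\eta$. The value $\ell=0$ always qualifies.

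Put $c_r=u_r\lfloor z_{t_r}/u_r\rfloor$. This gives $c_1=0$, since $u_1\ge2B$. The resulting brackets contain the path.

Let $R$ be the number of segments with $t_r\le T$. The first $R-1$ have total length less than $T$, and lengths at most quadruple. Hence $4^{\ell_r}\le4T$ for $r\le R$, and $\sum_{r\le R}4^{\ell_r}\le5T$.

**Step 2: Counting segments.** Call segment $r\ge2$ *blocked* if $\ell_r\le\ell_{r-1}$. If it is blocked and has scale $\ell$, then the variation over the $4^{\ell+1}$ rounds starting at $t_r$ exceeds $2^{-\ell-1}/\eta$. Segments of scale $\ell$ start at least $4^\ell$ rounds apart, so each increment of $z$ lies in at most four such windows. Thus at most $8\cdot2^\ell\eta V$ blocked segments have scale $\ell$.

Cut the list of segments before each blocked one. In each resulting run the scale rises by one at every step. A run therefore contains scale $\ell$ at most once, and only if it starts at a scale at most $\ell$. So at most $1+16\cdot2^\ell\eta V$ of the $R$ segments have scale $\ell$. Their number is also at most $1+T4^{-\ell}$. Consequently
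$$R\le2+\log_4T+\sum_{\ell\ge0}\min\{16\cdot2^\ell\eta V,\ T4^{-\ell}\}\le CH .$$
For the last step, split the sum at $8^\ell=T/(\eta V)$; it vanishes if $V=0$. In particular,
$$\eta^2\sum_{t\le T}|I_t|^2\le\eta^2\sum_{r\le R}4^{\ell_r}(3u_r)^2=9R\le CH .$$

**Step 3: Prior probability.** These segments are generated by
$$\xi_r=\ell_{r-1}+1-\ell_r,\qquad\zeta_r=\lfloor z_{t_r}/u_r\rfloor-\lfloor c_{r-1}/u_r\rfloor,\qquad 2\le r\le R.$$
The $\xi_r$ sum to at most $R$, so they have joint probability at least $4^{-R}$.

Put $d_r=|z_{t_r}-z_{t_{r-1}}|$. Since $u_{r-1}\le2u_r$, we have $|\zeta_r|\le3+d_r/u_r$. The negative log-probability of $\zeta_r$ is therefore at most $C(1+(d_r/u_r)^{2/3})$. By Hölder's inequality,
$$\sum_{r=2}^R(d_r/u_r)^{2/3}=\eta^{2/3}\sum_{r=2}^Rd_r^{2/3}(4^{\ell_r})^{1/3}\le(5T\eta^2V^2)^{1/3}.\qquad\square$$

**Lemma A.2.** *Assume (A) and (B), and write $\bar F_n=\frac1n\sum_{t'=t-n}^{t-1}F_{t'}$. With probability at least $1-\delta$, the following holds for all $1\le n<t$, all $x\in[0,B]$ and all $\tau,\tau'\in[0,1]$. If $y=\hat F_n^{-1}(\hat F_n(x)+\tau-\tau')$ and $\nu=\Lambda_t/n$, then*
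$$|\bar F_n(y)-\tau|\le|\bar F_n(x)-\tau'|+\sqrt{8\nu|\tau-\tau'|}+10\nu .$$

*Proof.* **Step 1: Concentration on intervals.** Let $\hat P$ and $\bar P$ be the measures of $\hat F_n$ and $\bar F_n$. For $t\ge2$, put $\lambda=\Lambda_t/\kappa>4$. Since $LB\le\kappa$, there is a grid of $[0,B]$ with mesh at most $1/(Lt)$ and at most $2\kappa t$ points.

For an interval $I=(x,y]$ with grid endpoints, Freedman's inequality gives
$$|\hat P(I)-\bar P(I)|\le\sqrt{2L|I|\lambda/n}+2\lambda/(3n),$$
except with probability $2e^{-\lambda}$. Over all $I$, $n$ and $t$, the failure probability is at most $\sum_{t\ge2}4\kappa^2t^3e^{-\lambda}=\sum_{t\ge2}\delta/t^2\le\delta$.

Approximate any interval $I=(x,y]$ from inside and outside by grid intervals. Each approximation changes $L|I|$ and $\bar P(I)$ by at most $2/n$. Also $L|I|\le\kappa\bar P(I)$. So $\Delta=|\hat P(I)-\bar P(I)|$ satisfies
$$\Delta\le\sqrt{2\nu\bar P(I)}+3\nu\le\sqrt{2\nu\hat P(I)}+\Delta/2+4\nu .$$
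Hence $\Delta\le\sqrt{8\nu\hat P(I)}+8\nu$.

**Step 2: Inversion.** Let $z=\hat F_n(x)+\tau-\tau'$, and let $z'$ be its projection on $[0,1]$. Almost surely the scores are positive and distinct, so $|\hat F_n(y)-z'|\le1/n\le\nu/4$. The interval between $x$ and $y$ then has empirical mass at most $|\tau-\tau'|+\nu/4$. Step 1 gives
$$\big|(\bar F_n(y)-\tau)-(\bar F_n(x)-\tau')-(z'-z)\big|\le\sqrt{8\nu|\tau-\tau'|}+10\nu .$$
If $z'=z$, the claim follows. If $z>1$, then $y=B$, so $\bar F_n(y)-\tau\ge0$ while $z'-z<0$, and the claim follows again. The case $z<0$, where $y=0$, is symmetric. $\square$

**Lemma A.3.** *We have $\sum_{t\le T}v_t^{2/3}\le3T^{1/3}(V^q_T/K)^{2/3}$.*

*Proof.* This is the Hardy–Littlewood covering argument. Fix $\lambda>0$. Take the largest $t\le T$ with $v_t>\lambda$, and a length $n$ attaining the maximum in $v_t$. Remove the rounds $t-n+1,\dots,t$, and repeat among the rounds up to $t-n$.

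The selected windows use disjoint increments, and a window of length $n$ has variation greater than $Kn\lambda$. Hence $\#\{t\le T:v_t>\lambda\}\le V^q_T/(K\lambda)$. The $k$-th largest $v_t$ is thus at most $V^q_T/(Kk)$. Finally, $\sum_{k\le T}k^{-2/3}\le3T^{1/3}$. $\square$

**Lemma A.4.** *Let the quantile vectors of $P^0$ and $P^1$ be $\Delta$ apart in a seminorm, and let $0<\theta\le\frac12$. Suppose that, given any past, the laws of the method's next observation under $P^1$ and $P^0$ have $\mathrm{KL}\le2\theta^2$. Then some sequence in $\{P^0,P^1\}^T$ with at most $8T\theta^2$ switches satisfies*
$$\frac1T\sum_t\mathbb E\|\bar q_t-\bar q^*_t\|^2\ge\Delta^2/16 .$$

*Proof.* Cut time into blocks of length $n=\lfloor1/(4\theta^2)\rfloor\ge1/(8\theta^2)$, and choose the law in each block by an independent fair coin. There are at most $T/n$ switches. Fix $t$ and condition on the coins of the other blocks. By the chain rule, the two laws of the history have $\mathrm{KL}\le2n\theta^2\le\frac12$. The two-point bound gives expected squared error at least $\Delta^2/16$ in round $t$. Average over $t$, and choose the worst outcome of the coins. $\square$

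### Proof of Theorem 4.1

**Step 1: Total wealth is constant.** Fix a level and drop its index. Put $g_t=\alpha-\mathbf 1\{s_t>\tilde q_t\}$ and $\psi_t=\psi_t(\tilde q_t)$. Since $|\eta g_t\psi_t|\le\frac12$, all wealths are positive. By the choice of $\tilde q_t$,
$$\int W_t\,d\pi=\int W_{t-1}\,d\pi+g_t\Phi_t(\tilde q_t)=1 .$$

**Step 2: Correct brackets gain wealth.** Because $pB\le1$, the prior contains a rate $\eta_*\in(p/6,p/3]$. Consider a bettor with this rate and with $q^*_t\in I_t$. Then $\psi_t$ is zero or has the sign of $\tilde q_t-q^*_t$, and $|\psi_t|\le|\tilde q_t-q^*_t|$. By (A),
$$\psi_t\,\mathbb E[g_t\mid\mathcal F_{t-1}]=\psi_t\big(F_t(\tilde q_t)-F_t(q^*_t)\big)\ge p\psi_t^2 .$$
Using $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le\frac12$, we get
$$\mathbb E[(1+\eta_*g_t\psi_t)^{-1}\mid\mathcal F_{t-1}]\le1-\eta_*p\psi_t^2+2\eta_*^2\psi_t^2\le e^{-\eta_*^2\psi_t^2}.$$
The event $\{q^*_t\in I_t\}$ belongs to $\mathcal F_{t-1}$. Therefore
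$$M_T=\int\mathbf 1\{\eta=\eta_*,\ q^*_t\in I_t\ \text{for all }t\le T\}\,\frac{\exp(\eta_*^2\sum_{t\le T}\psi_t^2)}{W_T}\,d\pi$$
is a nonnegative supermartingale with $M_0\le1$.

**Step 3: A pathwise bound.** Apply Lemma A.1 with rate $\eta_*$ to the realized path $q^*_1,\dots,q^*_T$. Let $A$ be the set of bettors with that rate and those first $T$ brackets. On $A$, the quantities $W_T$ and $\psi_1,\dots,\psi_T$ do not depend on the bettor. Step 1 gives $\pi(A)W_T\le1$, so
$$M_T\ge\pi(A)^2\exp\Big(\eta_*^2\sum_{t\le T}\psi_t^2\Big).$$
We also have $|\tilde q_t-q^*_t|\le|\psi_t|+|I_t|$ and $\pi(\eta=\eta_*)=\eta_*B$. Restoring the level index,
$$\sum_{t\le T}(\tilde q_{t,i}-q^*_{t,i})^2\le\frac2{\eta_*^2}\Big[\log M_{T,i}+2\log\frac1{\eta_*B}+C(T\eta_*^2V_{T,i}^2)^{1/3}+C\log(2T)\Big].$$

**Step 4: Summing over levels.** By Ville's inequality, with probability at least $1-\delta$ we have $\frac1K\sum_iM_{T,i}\le1/\delta$ for all $T$. Concavity then gives $\sum_i\log M_{T,i}\le K\log(1/\delta)$. For the bound in expectation, use $\mathbb E\log M_{T,i}\le0$ instead. Projection onto $\mathcal Q$ does not increase the Euclidean distance to $\bar q^*_t\in\mathcal Q$.

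If $pB\ge T^{-1/2}$, then $1/(\eta_*B)\le6\sqrt T$, and the bound follows. Otherwise the average error is at most $KB^2\le K/(p^2T)$, and the bound is immediate. The last display of the theorem follows from Hölder's inequality and $V_{T,i}\le BV^w_T$. $\square$

### Proof of Theorem 4.2

Work on the event of Lemma A.2 and fix $t$. Put
$$\gamma=\max\{(66\Lambda_tpv_t)^{1/3},\ (66\Lambda_t/t)^{1/2}\}.$$
If $\gamma>\kappa^{-J}$, then $\Gamma\gamma/p\ge B$ and (5) is immediate.

Otherwise, consider any $\epsilon\in\mathcal E$ with $\epsilon\ge\gamma$. Since $\epsilon_j\le1$,
$$n_j\le33\Lambda_t\max\{k_j/K,\epsilon_j\}/\epsilon_j^2\le33\Lambda_t/\epsilon^2\le t/2 .$$
So $\epsilon$ is available.

Let $N_k(x)$ be the average of the $k$ largest values of $|x_i|$. It is nonincreasing in $k$, and it satisfies $N_1(x)=\|x\|_\infty$ and $N_k(x)\le\|x\|_1/k$.

**Step 1: Drift within a window.** Fix a stage $j$, and let $D_i=\max_{t-n_j\le t'<t}|q^*_{t',i}-q^*_{t,i}|$. Then $\|D\|_1\le Kn_jv_t$. We claim that
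$$N_{k_{j+1}}(D)\le2\epsilon_j/p .\tag{7}$$

Suppose first that $k_j/K\ge\epsilon_j$. Since $k_j\le2\kappa^{3j}k_{j+1}$ and $66\Lambda_tpv_t\le\epsilon^3$,
$$N_{k_{j+1}}(D)\le\frac{33\Lambda_tv_tk_j}{k_{j+1}\epsilon_j^2}\le\frac{\kappa^{3j}\epsilon^3}{p\,\epsilon_j^2}=\frac{\epsilon_j}p .$$

Suppose instead that $k_j/K<\epsilon_j$. By (A), the gaps between consecutive true quantiles lie in $[0,1/(pK)]$. Hence $|D_i-D_a|\le|i-a|/(pK)$. Averaging over $\lceil K\epsilon_j\rceil\le K$ consecutive indices that include $i$ gives
$$D_i\le\frac{n_jv_t}{\epsilon_j}+\frac{\epsilon_j}p\le\frac{33\Lambda_tv_t}{\epsilon_j^2}+\frac{\epsilon_j}p\le\frac{2\epsilon_j}p .$$
This proves (7).

**Step 2: One anchoring stage.** Apply (A) and (B) to each term of $\bar F_{n_j}$. For $x,y\in[0,B]$, this gives
$$|\bar F_{n_j}(x)-\tau_a|\le L\big(|x-q^*_{t,a}|+D_a\big),\qquad|y-q^*_{t,i}|\le D_i+|\bar F_{n_j}(y)-\tau_i|/p .$$
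When $|\tau-\tau'|\le k_j/K$, the choice of $n_j$ makes the last two terms in Lemma A.2 sum to at most $(\frac12+\frac{10}{32})\epsilon_j\le\epsilon_j$. The summand $y$ of (3) with anchor $a$ therefore satisfies
$$|y-q^*_{t,i}|\le D_i+\kappa\big(|q^{(j-1)}_a-q^*_{t,a}|+D_a\big)+\epsilon_j/p .$$
In stage 1, Lemma A.2 with $x=\tau'=0$ gives the same bound without the middle term.

Let $E_j=N_{k_{j+1}}(q^{(j)}-\bar q^*_t)$ and $E_0=0$. Average over the $k_j$ anchors, then over any $k_{j+1}$ indices $i$, and use (7). This yields
$$E_j\le\kappa E_{j-1}+(3+2\kappa)\epsilon_j/p\le\kappa E_{j-1}+5\kappa^{j+1}\epsilon/p .$$
Since $k_{J+1}=1$, iterating gives
$$\|\hat q(\epsilon)-\bar q^*_t\|_\infty=E_J\le5\Gamma\epsilon/p .\tag{8}$$

**Step 3: Selection.** Let $\epsilon_*$ be the smallest element of $\mathcal E$ that is at least $\gamma$, so that $\epsilon_*\le2\gamma$. By (8), it passes the test (4). The selected value is thus at most $\epsilon_*$. By (4) and (8), its error is at most $15\Gamma\epsilon_*/p\le30\Gamma\gamma/p$.

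Sorting does not increase the sup-norm distance to a sorted vector, so (5) follows. Squaring, summing over $t$ and applying Lemma A.3 gives (6). $\square$

### Proof of Theorem 4.3

Reverse the order of the levels, so that $\tau_i=ib$ with $b=1/(K+1)$. Put $i_0=\lceil K/2\rceil$ and $m(y)=\min\{y,1-y\}$. Then $\tau_{i_0}\in[\frac13,\frac12]$. Also $\sum_im(\tau_i)\ge K/4$, so $\sum_im(\tau_i)^2\ge K/16$.

**Part (a).** For $|\theta|\le\frac12$, let $F_\theta(y)=y+\theta m(y)$, with quantile vector $Q_\theta$. Its density lies in $[\frac12,\frac32]$. At $y=Q_{\theta,i}$ we have $m(y)\ge\frac23m(\tau_i)$ and $|F_{\theta'}(y)-\tau_i|=|\theta-\theta'|m(y)$. Hence $|Q_{\theta,i}-Q_{\theta',i}|\ge\frac49m(\tau_i)|\theta-\theta'|$, and
$$\|Q_\theta-Q_{\theta'}\|_2\ge\sqrt K\,|\theta-\theta'|/9 .\tag{9}$$

The $\ell_1$ distance between the gap vectors of $F_\theta$ and $F_0$ is at most the total variation of $F_\theta(y)-y$, which is $|\theta|$. Also $\chi^2(F_\theta\|F_0)=\theta^2$. Apply Lemma A.4 with $\theta=v^{1/3}/2$. It gives error at least $cKv^{2/3}$, with $V^w_T\le8T\theta^3=Tv$ and hence $V^q_T\le KTv$.

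For the logarithmic term, take i.i.d. scores from $F_\theta$. The Fisher information is $1/(1-\theta^2)\le\frac43$. Let $\hat\theta_t$ minimize $\|\bar q_t-Q_{\theta'}\|_2$ over $|\theta'|\le\frac12$. By (9), $\|\bar q_t-Q_\theta\|_2\ge\sqrt K|\hat\theta_t-\theta|/18$. The van Trees inequality gives Bayes risk at least $cK/t$ in round $t$. So for some $\theta$ the average error is at least $cK\log(2T)/T$. The worse of the two sequences proves the first claim.

For the second claim, let $\theta=(pv)^{1/3}/2\le pb/2$ and $\vartheta\in\{0,\theta\}$. Start from density $p$ on $[0,1]$. For $k=1,\dots,K+1$, add mass
$$(1-p)\,b\,\big(1+\vartheta\,\mathrm{sign}(K+2-2k)\big)$$
uniformly on the middle half of $[(k-1)b,kb]$. For $|y|\le b/4$, the resulting distribution function satisfies
$$F(\tau_i+y)=\tau_i+py+\vartheta(1-p)m(\tau_i).$$
Its $i$-th quantile is therefore $\tau_i-\vartheta(1-p)m(\tau_i)/p$.

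The two laws have $\chi^2\le\theta^2$. Their quantile vectors are at least $\sqrt K\theta/(8p)$ apart in $\ell_2$, and their gap vectors are at most $\theta/p$ apart in $\ell_1$. Lemma A.4 gives the claim, with $V^w_T\le8T\theta^3/p=Tv$.

**Part (b).** Put $\tau=\tau_{i_0}$ and $\theta=\frac18\min\{(Kv)^{1/3},v^{1/4}\}$. In each case we find two laws with three properties:

1. One observation has $\mathrm{KL}\le2\theta^2$.
2. The $\tau$-quantiles are at least $\theta/3$ apart.
3. The quantile vectors are at most $4\theta(1+K\theta)$ apart in $\ell_1$.

Lemma A.4, with the seminorm $|x_{i_0}|$, then gives error at least $c\theta^2$ and $V^q_T\le32T(\theta^3+K\theta^4)\le KTv$.

For a decoupled method, take $F^0(y)=y$ and $F^1(y)=y+\frac12(\theta-|y-\tau|)_+$. Level $i_0$ observes one indicator per round. At threshold $y$, its divergence is at most $(F^1(y)-y)^2/(y(1-y))\le2\theta^2$. The $\tau$-quantile moves by $\theta/3$. Only levels within $\theta$ of $\tau$ move. There are at most $1+4K\theta$ of them, and each moves by at most $\theta/2$.

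For an arbitrary method, start from density $\frac12$ and let $\vartheta\in\{0,\theta/4\}$. Add uniform mass $\tau/2+\vartheta$ on $[\tau-2\theta,\tau-\theta]$, and uniform mass $(1-\tau)/2-\vartheta$ on $[\tau+\theta,\tau+2\theta]$. The two laws have $\chi^2\le\theta^2$, and the $\tau$-quantile moves by $\theta/2$.

The two distribution functions differ by at most $\theta/4$, so every quantile moves by at most $\theta/2$. If $|\tau_i-\tau|\ge\theta$, the two quantiles either coincide or lie in the same added interval. There the density for $\vartheta=0$ is at least $1/(6\theta)$, so they differ by at most $\frac32\theta^2$. Property 3 follows.

**Part (c).** In this part, constants may depend on $p$ and $L$.

**Step 1: A family of laws.** Fix a small $\sigma\in(0,\frac14]$. For $a\in[p,L]^K$ and $\|x\|_\infty\le\sigma b$, define
$$F_{a,x}(y)=\tau_i+a_i(y-\tau_i-x_i)\qquad\text{for }|y-\tau_i|\le\sigma b .$$
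Set $F_{a,x}(0)=0$ and $F_{a,x}(1)=1$, and interpolate linearly on the remaining $K+1$ pieces. The slopes on those pieces lie in $[1-4L\sigma,(1+4L\sigma)/(1-2\sigma)]$. Choose $\sigma$ so that this interval is contained in $[p,L]$. Then $F_{a,x}$ satisfies (A) and (B), and its $i$-th quantile is $\tau_i+x_i$.

Write $(ax)_i=a_ix_i$, and let $\|\nabla z\|^2=\sum_{i=0}^K(z_{i+1}-z_i)^2$ with $z_0=z_{K+1}=0$. The densities of $F_{a,x}$ and $F_{a,0}$ differ only on the interpolated pieces. The masses of those pieces differ by the increments of $ax$, and each has mass at least $pb/2$. Hence
$$\mathrm{KL}(F_{a,x}\|F_{a,0})\le CK\|\nabla(ax)\|^2 .\tag{10}$$

**Step 2: Growing a peak.** Let $\epsilon=c_0(v/J)^{1/3}$ for a small constant $c_0\le\sigma/2$. The assumption on $v$ gives $\epsilon\kappa^J\le c_0/K\le\sigma b$. Set $x^0=0$, and for $1\le j\le J$ define
$$\beta^j_i=\Big(1-\frac{|i-i_0|}{\lceil k_j/2\rceil}\Big)_+,\qquad x^j_i=\epsilon\max_{1\le l\le j}\kappa^l\beta^l_i .$$
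Each $\beta^j$ vanishes at $0$ and $K+1$, and satisfies $\|\beta^j\|_1\le k_j$ and $\|\nabla\beta^j\|^2\le4/k_j$. Also $\beta^{j+1}\le\beta^j$. It follows that
$$\|x^{j+1}-x^j\|_1\le\epsilon\kappa^{j+1}k_{j+1}\quad(0\le j<J),\qquad x^j\le x^{j+1}\le\kappa x^j\quad(1\le j<J).$$
A squared increment of a maximum is at most the sum of the squared increments of its terms. So, for $j\ge1$,
$$\|\nabla x^j\|^2\le\sum_{l\le j}4\epsilon^2\kappa^{2l}/k_l\le C\epsilon^2\kappa^{2j}/k_j .$$

Run phases $j=0,\dots,J-1$ consecutively, ending in round $t$, with $x=0$ and $a\equiv L$ before them. Discard any rounds before round 1. In phase $j$, move $x$ from $x^j$ to $x^{j+1}$ in $\lceil\epsilon\kappa^{j+1}k_{j+1}/(Kv)\rceil$ equal steps.

In phase 0, take $a\equiv L$. In phase $j\ge1$, take $a_i=Lx^j_i/x_i$, or $a_i=L$ if $x_i=0$. Since $x^j\le x\le\kappa x^j$, these slopes lie in $[p,L]$. Throughout phase $j\ge1$ we have $ax=Lx^j$, so the newly growing peak adds nothing to (10).

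**Step 3: Two-point argument.** Compare the sequence of laws $F_{a,x}$ with the sequence $F_{a,0}$, using the same slopes in both. The quantiles of the first move by at most $Kv$ in $\ell_1$ per round, and those of the second are constant. So both have $v_t\le v$.

Set $k_0=k_1$. By the minimality of $J$, we have $k_{j+1}\le2\kappa^{-3j}k_j$ for $0\le j<J$. By (10), the total divergence between the two sequences is at most
$$C\sum_{j=0}^{J-1}\Big(1+\frac{\epsilon\kappa^{j+1}k_{j+1}}{Kv}\Big)\frac{K\epsilon^2\kappa^{2j}}{k_j}\le C\Big(K\epsilon^2\kappa^{2J}+\frac{J\epsilon^3}v\Big)\le C(c_0^2+c_0^3).$$
This is at most $\frac12$ when $c_0$ is small enough. In round $t$, the two quantiles at level $i_0$ differ by
$$\epsilon\kappa^J=(c_0/\kappa)\,\Gamma J^{-4/3}v^{1/3}.$$
The two-point bound completes the proof. $\square$
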